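# Small Maximum Likelihood on Fixed Cavender–Farris–Neyman Trees: Short Proofs of an Efficient Approximation Scheme and of NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Small Maximum Likelihood asks for the edge probabilities that make an alignment most likely on a given tree, with the ancestral states summed out. We consider explicit alignments on rooted binary trees under the two-state Cavender–Farris–Neyman model, with a uniform root and edge probabilities in $[0,\frac12]$. Foroughmand-Araabi and Goliaei recently gave a polynomial-time approximation scheme for the negative log likelihood, with or without its root term. We give a simpler proof of their theorem. Each vertex in one periodic class of depths receives the sequence of a leaf determined by the tree alone, and one application of Hölder's inequality bounds the resulting loss. The instance then separates into independent pieces of bounded size. No entropy estimate, sequence metric, or search over ancestral sequences is needed, and the exponent of the running time no longer depends on the accuracy. We also replace their randomized obstruction to a fully polynomial scheme by a short deterministic reduction from Max-Cut, which shows that the problem is NP-hard.

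## 1. Introduction

To score a phylogenetic tree by likelihood, one must first fit its edge parameters to the sequences at its leaves. This fitting problem is **Small Maximum Likelihood** (Small ML). Any single choice of parameters can be evaluated quickly by Felsenstein's pruning algorithm [2]. Optimization is harder, because the likelihood of a site is a sum over ancestral states and all sites depend on the same parameters.

Our setting is the Cavender–Farris–Neyman (CFN) model on a rooted binary tree. There are two states, equally likely at the root, and the state flips across edge $e$ with probability $p_e$. A vector $p=(p_e)$ is **feasible** if all its entries lie in $[0,1/2]$. The input lists $M$ independent sites explicitly. We write $L(p)$ for their negative log likelihood and, as in [1], call
$$
F(p)=L(p)-M\ln2
$$
the **normalized loss**. The minima over feasible vectors are $L^\star$ and $F^\star$, and the input length is $N_{\rm in}$.

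### 1.1. Main results

**Theorem 1 (Efficient PTAS for Small ML).** There is a deterministic algorithm that takes a rooted binary tree, an explicit binary alignment, and a rational $\varepsilon\in(0,1]$, and outputs a feasible rational vector $\widehat p$ with
$$
F(\widehat p)\le(1+\varepsilon)F^\star,\qquad L(\widehat p)\le(1+\varepsilon)L^\star .
$$
It runs in time $2^{2^{O(1/\varepsilon)}}N_{\rm in}^{O(1)}$, where the implied constants are absolute.

This contains the main theorem of Foroughmand-Araabi and Goliaei [1, Theorem 1], a polynomial-time approximation scheme (PTAS) with the same guarantees and running time $f(1/\varepsilon)N_{\rm in}^{2^{O(1/\varepsilon)}}$. Our main contribution is the simpler proof. It also answers their question of whether the exponent can be made independent of $\varepsilon$ [1, §5].

Their second theorem states that a fully polynomial scheme (FPTAS) with feasible rational output implies $RP=NP$. That result also has a shorter proof with a stronger conclusion.

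**Theorem 2 (Deterministic FPTAS obstruction).** Given a rooted binary tree, an explicit binary alignment, and an integer $\tau$, it is NP-hard under deterministic many-one reductions to distinguish $F^\star\le\tau-1$ from $F^\star\ge\tau+1$. Consequently, unless $P=NP$, neither $F$ nor $L$ has a deterministic FPTAS with feasible rational output.

### 1.2. Related work and comparison of proofs

The closest work is [1], which contains the only earlier proof of a PTAS for Small ML that we know. Table 1 compares the arguments.

**Table 1. Ingredients of the two approximation schemes and the two reductions.**

| Step | Foroughmand-Araabi and Goliaei [1] | This paper |
|---|---|---|
| Control of the ancestral sum | Posterior entropy identities and relative entropy | $\sqrt{\alpha\beta}\le(\alpha+\beta)/2$ at each vertex |
| Sequence at a selected vertex | Leaf sequence nearest to a posterior sample in an entropy metric | Sequence of a leaf fixed in advance |
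| Cost of the restriction | Separate estimates for prescribing and replacing sequences | One use of Hölder's inequality |
| Optimization | Dynamic program over boundary sequences and grid vectors | Separate grid search in each component |
| Hardness | Randomized, using Fourier expansion, Pinsker's inequality, and uniform convergence | Deterministic, by counting flips |

Placing leaf sequences at every $t$-th depth goes back to the tree-alignment scheme of Wang, Jiang, and Lawler [3]. Wang and Gusfield [4] accelerated that scheme by restricting the choice of leaves. Elias and Tuller [5] used the decomposition for ancestral likelihood, which maximizes over ancestors instead of summing. The edge-disjoint paths by which we choose leaves are a standard device from the analysis of restricted Steiner trees [6, 7].

From [1] we take the plan of prescribing one depth class while summing over the other ancestors, and the idea of composing an extra channel into the edges at a prescribed vertex. The geometric grid and the elementary bounds (2) and (10) also appear there, and Lemma 3 is a counterpart of their posterior entropy lemma. Every fact of this kind that we need is proved below.

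On the hardness side, padding an alignment with constant sites is due to Tuffley and Steel [8]. Roch [9] used polynomial padding to show that optimizing over topologies is NP-hard, a result obtained independently by Chor and Tuller [10]. Using Hadamard matrices to express Max-Cut by sign vectors follows an idea in Feige's reduction for hypercube 2-segmentation [11].

### 1.3. Proof overview

The likelihood of a site is proportional to a sum of weights $w(x)$ over ancestral labelings. Binary branching gives $\sum_x\sqrt{w(x)}\le1$. Join the internal vertices to leaves by edge-disjoint paths. After the incident edges are adjusted, pinning a vertex to its leaf multiplies each weight by at least the cube of the weight of its path. Over all $t$ depth classes these factors multiply to at least $w(x)^3$. Hölder's inequality then shows that some class increases the loss by a factor of at most $1+6/t$. The same inequality controls rounding to a grid.

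In the reduction, each graph vertex becomes a site at which all sibling leaves disagree. The ancestors at that site can be all $+1$ or all $-1$, and these choices describe a cut. The remaining sites make the optimized log likelihood nearly a quadratic function of the choices, and we arrange for this function to count cut edges.

## 2. Model and notation

The tree $T=(V,E)$ has $n\ge2$ leaves and $b=2n-2$ edges. Its internal vertices form the set $\mathcal I$, and each has a left and a right child. We write the states as $\pm1$. The alignment consists of leaf patterns $z^{(1)},\ldots,z^{(M)}$, with $M\ge1$.

For $q\in[0,1/2]$, the **channel** $K_q$ is the symmetric $2\times2$ matrix with diagonal entries $1-q$ and off-diagonal entries $q$. A product of channels is a channel, since $K_qK_{q'}=K_{q''}$ with $1-2q''=(1-2q)(1-2q')$.

Let $\Omega(z)$ be the set of labelings $x\in\{\pm1\}^V$ that extend a leaf pattern $z$. Define
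$$
w_p(x)=\prod_{uv\in E}K_{p_{uv}}(x_u,x_v),\qquad Z_p(z)=\sum_{x\in\Omega(z)}w_p(x).
$$
The pattern $z$ has probability $Z_p(z)/2$, so
$$
F(p)=-\sum_{i=1}^M\ln Z_p(z^{(i)}),\tag{1}
$$
where $-\ln0=+\infty$. The minimum $F^\star$ is finite and attained, by compactness.

By symmetry, $Z_p(z)$ is the probability that the leaves show $z$ or $-z$. Thus $F\ge0$, and $p=0$ is optimal if all sites are constant. The path between two leaves acts as a channel, so they disagree with probability at most $1/2$. Therefore
$$
F^\star\ge\ln2\quad\text{if some site is nonconstant.}\tag{2}
$$

We use Hölder's inequality in the following form. For nonnegative functions $f_1,\ldots,f_k$ on a finite set,
$$
\prod_{j=1}^k\sum_xf_j(x)\ \ge\ \Bigl(\sum_x\bigl(f_1(x)\cdots f_k(x)\bigr)^{1/k}\Bigr)^{k}.\tag{3}
$$

## 3. An efficient polynomial-time approximation scheme

We first prove one inequality for the weights. It bounds the costs of pinning a depth class and of rounding the probabilities, after which exhaustive search solves the problem. Throughout this section, $t=\lceil12/\varepsilon\rceil$.

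### 3.1. Square roots of the weights

**Lemma 3 (Square-root bound).** For every feasible $p$ and every leaf pattern $z$,
$$
\sum_{x\in\Omega(z)}\sqrt{w_p(x)}\le1 .
$$

**Proof.** Write $\sqrt{w_p(x)}$ as a product with one factor for each internal vertex $v$, formed from the edges to its children $u,u'$. Whatever the states of the children, this factor satisfies
$$
\sum_{x_v}\sqrt{K_{p_{vu}}(x_v,x_u)\,K_{p_{vu'}}(x_v,x_{u'})}
\le\sum_{x_v}\frac{K_{p_{vu}}(x_v,x_u)+K_{p_{vu'}}(x_v,x_{u'})}2=1 .
$$
Sum out the internal states from the root downward. When $v$ is reached, its parent's factor has already been removed, so $x_v$ occurs only in its own factor and the bound applies. $\square$

### 3.2. Pinning one depth class

For $v\in\mathcal I$, let $\pi_v$ be the path that steps to the right child of $v$ and then follows left children down to a leaf $\ell(v)$. These paths are edge-disjoint: starting with any edge of $\pi_v$ and climbing until a right edge has been traversed leads back to $v$.

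For $0\le a<t$, let $S_a$ consist of the internal vertices of depth congruent to $a$ modulo $t$. To **pin** this class is to keep only the labelings in
$$
\Omega_a(z)=\{x\in\Omega(z):x_v=z_{\ell(v)}\text{ for all }v\in S_a\}.
$$
Define the **pinned loss** $G_a$ by
$$
Z_p^a(z)=\sum_{x\in\Omega_a(z)}w_p(x),\qquad G_a(p)=-\sum_{i=1}^M\ln Z^a_p(z^{(i)}).
$$
Pinning discards nonnegative terms, so $F(p)\le G_a(p)$.

**Lemma 4 (Pinning).** For some residue $a$ and some feasible vector $p^a$,
$$
G_a(p^a)\le(1+6/t)F^\star .
$$

**Proof.** Let $p$ be optimal, and let $Q_v=\prod_{e\in\pi_v}K_{p_e}$ be the channel from $v$ to $\ell(v)$. Each edge has at most one endpoint in $S_a$. Define a feasible $p^a$ by $K_{p^a_e}=Q_vK_{p_e}$ if $e$ has an endpoint $v\in S_a$, and by $p^a_e=p_e$ otherwise.

Fix a pattern $z$. For $v\in S_a$ and any states $x_u$ at its at most three neighbors,
$$
\prod_{u\sim v}(Q_vK_{p_{uv}})(z_{\ell(v)},x_u)
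\ \ge\ \sum_{x_v}Q_v(z_{\ell(v)},x_v)^3\prod_{u\sim v}K_{p_{uv}}(x_v,x_u).
$$
To see this, expand the matrix products and keep the terms in which all of them use the same intermediate state $x_v$. Now multiply these inequalities over $v\in S_a$, include the factors of the unchanged edges, and sum over the states on $\mathcal I\setminus S_a$. The result is
$$
Z^a_{p^a}(z)\ge\sum_{x\in\Omega(z)}w_p(x)\gamma_a(x)^3,
\qquad\text{where }\ \gamma_a(x)=\prod_{v\in S_a}Q_v(x_v,x_{\ell(v)}).\tag{4}
$$

One term in the expansion of $Q_v(x_v,x_{\ell(v)})$ is the product of the factors of $w_p(x)$ along $\pi_v$. The paths are edge-disjoint and every factor is at most one, so
$$
\prod_{a=0}^{t-1}\gamma_a(x)\ge w_p(x).\tag{5}
$$

Apply (3) on $\Omega(z)$ to the $t$ functions $w_p\gamma_a^3$ and six copies of $\sqrt{w_p}$. By (5), their pointwise product is at least $w_p^{t+6}$. By Lemma 3, each of the last six functions has sum at most one. Hence (4) gives
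$$
\prod_{a=0}^{t-1}Z^a_{p^a}(z)\ge Z_p(z)^{t+6}.
$$
The vectors $p^a$ do not depend on $z$. Taking logarithms and summing over the sites therefore yields $\sum_aG_a(p^a)\le(t+6)F^\star$. Choose the smallest of the $t$ terms. $\square$

### 3.3. Rounding to a grid

Let $\mathcal G$ consist of the numbers $\frac12\bigl(1+\frac1{2t}\bigr)^{-j}$ for $j=0,1,\ldots$, ending with the first value $\lambda$ that is at most $1/(4tMb)$. Then $|\mathcal G|=O(t\ln(tMb))$.

**Lemma 5 (Rounding).** For every residue $a$ and feasible $p$, some $p'\in\mathcal G^E$ satisfies
$$
G_a(p')\le(1+2/t)\,G_a(p)+\frac1{2t}.
$$

**Proof.** If $p_e<\lambda$, put $p'_e=\lambda$. Otherwise round $p_e$ down to the grid. In that case $p'_e\ge2^{-1/t}p_e\ge p_e^{1+1/t}$, because $(1+\frac1{2t})^t\le2$ and $p_e\le1/2$. In both cases $1-p'_e\ge(1-\lambda)(1-p_e)$. Consequently
$$
w_{p'}(x)\ge(1-\lambda)^b\,w_p(x)^{1+1/t}.
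$$
Apply (3) on $\Omega_a(z)$ to $t$ copies of $w_p^{1+1/t}$ and two copies of $\sqrt{w_p}$. With Lemma 3, this gives $Z^a_{p'}(z)\ge(1-\lambda)^bZ^a_p(z)^{1+2/t}$. Take logarithms, sum over the sites, and use $-Mb\ln(1-\lambda)\le2Mb\lambda\le1/(2t)$. $\square$

### 3.4. The algorithm and its guarantee

Cut the tree at each nonroot vertex of $S_a$, separating its parent edge from its child edges. Each resulting **component** has height at most $t$, and thus fewer than $h=2^{t+1}$ edges. Components share only pinned vertices, whose states are read from the alignment. Therefore
$$
Z^a_p(z)=\prod_CZ^C_p(z),\tag{6}
$$
where $Z_p^C(z)$ is the product of the edge factors in component $C$, summed over its unpinned internal states. This factor depends only on the probabilities of the edges of $C$.

> **Algorithm 1.**
> 1. If all sites are constant, return $p=0$.
> 2. For each residue $a$ and each of its components $C$, try every assignment of values in $\mathcal G$ to the edges of $C$. Keep one that maximizes $\prod_iZ_p^C(z^{(i)})$.
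> 3. This gives one vector for each residue. Return the one with the smallest pinned loss.

**Proof of Theorem 1.** Step 1 is exact, so assume that some site is nonconstant. By (6), the algorithm minimizes $G_a(p)$ over all residues $a$ and all $p\in\mathcal G^E$. Since $F\le G_a$, Lemmas 4 and 5 give
$$
F(\widehat p)\le\Bigl(1+\frac2t\Bigr)\Bigl(1+\frac6t\Bigr)F^\star+\frac1{2t}
\le\Bigl(1+\frac{10}t\Bigr)F^\star\le(1+\varepsilon)F^\star .
$$
The middle inequality uses (2) and $t\ge12$. The bound for $L$ follows because $L-F$ is a nonnegative constant.

The algorithm tries at most $tn|\mathcal G|^h$ assignments and evaluates each by pruning. The grid has the common denominator $2(2t+1)^{|\mathcal G|}$, and the likelihoods have degree at most $Mb$ in $p$. They can thus be computed and compared exactly, without logarithms, in time polynomial in $t$ and $N_{\rm in}$. Finally, $(\ln y)^h\le h!\,y$ for $y\ge1$, so
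$$
|\mathcal G|^h\le\bigl(O(t)\ln(tMb)\bigr)^h\le O(t)^h\,h!\;tMb=2^{2^{O(t)}}Mb .
$$
This proves the time bound. $\square$

## 4. Deterministic hardness of finer approximation

We reduce from Max-Cut: given a simple graph $\Gamma$ and an integer $k$, it is NP-complete to decide whether the maximum cut size $\kappa$ is at least $k$ [12]. We construct the instance, compute a score for ancestral reconstructions, and show that this score determines $F^\star$ up to a small additive error. From Section 3 we need only Lemma 3.

### 4.1. The tree and alignment

Let $\Gamma$ have vertices $1,\ldots,m$ and $g\ge1$ edges. By adding isolated vertices, assume that $m\ge8$ is a power of two. Sylvester's construction gives an $m\times m$ Hadamard matrix, that is, a sign matrix with orthogonal columns.

For each edge $ij$ of $\Gamma$, take a copy of this matrix and replace column $j$ by the negative of column $i$. The modified matrix maps $s\in\{\pm1\}^m$ to a vector of squared length $m\bigl(m-2+(s_i-s_j)^2\bigr)$. Let $\mathcal A$ list the rows of all these matrices, with multiplicity. It has $r=mg\le m^3$ entries, and
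$$
\sum_{\sigma\in\mathcal A}\langle\sigma,s\rangle^2=m(m-2)g+4m\operatorname{cut}(s),\tag{7}
$$
where $\operatorname{cut}(s)$ counts the edges $ij$ with $s_i\ne s_j$. Set
$$
R=m^5,\qquad D=rR^2,\qquad M=D^4 .
$$

A **cherry** is an internal vertex whose children are both leaves. A **block** is a rooted binary tree, of any shape, with $2r$ leaves and $r$ cherries. Label its cherries $v$ by vectors $\sigma_v$, using each entry of $\mathcal A$ once. Form $T$ by joining the roots of $R$ blocks with any binary tree, so that $n=2rR$. Write $p_\ell$ for the probability on the edge to leaf $\ell$, and call all edges not incident to a leaf **inner**.

The $M$ sites are of three kinds.

1. There are $m$ **graph sites**. At graph site $i$, the left child of each cherry $v$ has state $\sigma_v(i)$ and the right child has state $-\sigma_v(i)$.
2. Each leaf has $(R-m)/2$ **singleton sites**, at which it alone has state $-1$.
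3. All remaining sites are constant, with state $+1$.

The first two kinds account for $m+rR(R-m)\le D$ sites. The whole instance can be written in time polynomial in $m$.

### 4.2. A quadratic score for Max-Cut

A **reconstruction** $y$ gives each internal vertex $v$ a vector $y_v\in\{\pm1\}^m$ of states at the graph sites. Let $\phi(y)$ be its total number of flips on inner edges. For a leaf $\ell$, let $d_\ell(y)$ be $(R-m)/2$ plus the number of graph sites at which $\ell$ differs from its parent.

The two leaves of a cherry $v$ have $d_\ell(y)=(R\mp\langle\sigma_v,y_v\rangle)/2$. In particular, $\sum_\ell d_\ell(y)=D$. Define the **score** $W$ and the **baseline** $\Lambda$ by
$$
W(y)=\prod_\ell\Bigl(\frac{d_\ell(y)}{\mathrm eM}\Bigr)^{d_\ell(y)},\qquad
\Lambda=D\ln\frac R{2\mathrm eM}+\frac{m(m-2)g}2 .
$$

**Lemma 6 (Cut score).** If $y^\star$ assigns the same maximum cut vector to every internal vertex, then $\ln W(y^\star)\ge\Lambda+2m\kappa$. Every reconstruction $y$ satisfies
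$$
W(y)\le2^{\phi(y)}\exp(\Lambda+2m\kappa+1).\tag{8}
$$

**Proof.** A cherry $v$ with $\xi=\langle\sigma_v,y_v\rangle$ contributes to $\ln W(y)$ the amount
$$
\sum_\pm\frac{R\pm\xi}2\ln\frac{R\pm\xi}{2\mathrm eM}
=R\ln\frac R{2\mathrm eM}+R\sum_{j\ge1}\frac{(\xi/R)^{2j}}{2j(2j-1)} .
$$
Since $|\xi|\le m$, the terms with $j\ge2$ contribute between $0$ and $m^4/R^3$. There are $rR$ cherries, and $rm^4/R^2\le1$. Hence
$$
\ln W(y)=D\ln\frac R{2\mathrm eM}+\frac1{2R}\sum_{\text{cherries }v}\langle\sigma_v,y_v\rangle^2+\theta,
\qquad0\le\theta\le1.\tag{9}
$$

In a block without inner flips, all cherries carry a common vector $s$. By (7), that block contributes $\bigl(m(m-2)g+4m\operatorname{cut}(s)\bigr)/(2R)$ to the middle term of (9). Summing over the $R$ blocks proves the first claim.

For general $y$, the blocks without inner flips together contribute at most $m(m-2)g/2+2m\kappa$. There are at most $\phi(y)$ other blocks, and each contributes at most $rm^2/(2R)\le1/2<\ln2$. This proves (8). $\square$

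### 4.3. From the score to the likelihood

**Lemma 7 (Optimal loss).** The constructed instance satisfies
$$
\Lambda+2m\kappa\le-F^\star\le\Lambda+2m\kappa+m .
$$

**Proof.** For the lower bound, write $d_\ell=d_\ell(y^\star)$. Put $p_\ell=d_\ell/M\le1/2$, and put $p_e=0$ on inner edges. Keep one labeling per site: $y^\star$ at the graph sites, and all ancestors $+1$ elsewhere. The edge to $\ell$ then flips exactly $d_\ell$ times. Since $(1-d/M)^{M-d}\ge\mathrm e^{-d}$,
$$
\exp(-F^\star)\ge\prod_\ell(d_\ell/M)^{d_\ell}(1-d_\ell/M)^{M-d_\ell}\ge W(y^\star).
$$
Lemma 6 gives the lower bound. As every $d_\ell\ge1$, we also obtain $F^\star\le D\ln(\mathrm eM)$.

For the upper bound, let $p$ be optimal and put $\delta=\sum_ep_e$. Every weight satisfies $w_p(x)\le\prod_e(1-p_e)\le\mathrm e^{-\delta}$. Thus $w_p\le\mathrm e^{-\delta/2}\sqrt{w_p}$, and Lemma 3 gives $Z_p(z)\le\mathrm e^{-\delta/2}$ for every $z$. It follows that
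$$
M\delta\le2F^\star.\tag{10}
$$
Using $D\ge m^{11}\ge2^{33}$, we get $\delta\le2(1+4\ln D)/D^3\le D^{-8/3}$. Therefore
$$
(D+2m)\delta+(n+1)M\delta^2\le2D\delta+D^5\delta^2\le1.\tag{11}
$$

Put $q_\ell=p_\ell+\delta^2$. We bound $Z_p(z)$, the probability of seeing $\pm z$, for each kind of site.

*Constant sites.* With probability at least $\delta(1-\delta)$, exactly one edge flips, and then the pattern is nonconstant. Hence $Z_p(z)\le\exp(-\delta+\delta^2)$. There are between $M-D$ and $M$ constant sites, and $\sum_\ell q_\ell\le\delta+n\delta^2$. The product over these sites is thus at most
$$
\exp\bigl(D\delta+(n+1)M\delta^2\bigr)\prod_\ell\mathrm e^{-Mq_\ell}.
$$

*Singleton sites.* For $\ell$ to differ from all other leaves, either the edge to $\ell$ flips or at least two edges flip. Hence $Z_p(z)\le q_\ell$ at each singleton site of $\ell$.

*Graph sites.* Expand the product over these sites as a sum over reconstructions, and bound every factor $1-p_e$ by one. The product is at most
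$$
\sum_y\omega(y)\prod_\ell q_\ell^{\,d_\ell(y)-(R-m)/2},
$$
where $\omega(y)$ has one factor $p_e$ for each flip of $y$ on an inner edge $e$.

Multiply the three bounds. Each leaf now contributes $q_\ell^{d_\ell(y)}\mathrm e^{-Mq_\ell}$ to the term indexed by $y$. The maximum of $q^d\mathrm e^{-Mq}$ over $q\ge0$ is $(d/(\mathrm eM))^d$, so
$$
\exp(-F^\star)\le\exp\bigl(D\delta+(n+1)M\delta^2\bigr)\sum_y\omega(y)W(y).\tag{12}
$$
A reconstruction is specified by its root vector and by the set of inner edges that flip at each graph site. Consequently
$$
\sum_y\omega(y)2^{\phi(y)}=2^m\prod_{e\text{ inner}}(1+2p_e)^m\le2^m\mathrm e^{2m\delta}.
$$
Combining this with (8), (11), and (12) gives $-F^\star\le\Lambda+2m\kappa+2+m\ln2$. Finally, $2+m\ln2\le m$ because $m\ge8$. $\square$

### 4.4. Deciding Max-Cut

**Proof of Theorem 2.** Compute in polynomial time an integer $\tau$ within distance one of $-\Lambda-2mk+m/2$. By Lemma 7 and $m\ge8$,
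$$
\begin{aligned}
\kappa\ge k&\ \Longrightarrow\ F^\star\le-\Lambda-2mk\le\tau-1,\\
\kappa\le k-1&\ \Longrightarrow\ F^\star\ge-\Lambda-2mk+m\ge\tau+1 .
\end{aligned}
$$
This is the required reduction.

Taking every $p_e=1/2$ shows that $F^\star\le L^\star\le Mn\ln2$. An FPTAS for either loss, run with $\varepsilon=1/(Mn)$, therefore returns a vector with $F^\star\le F(\widehat p)\le F^\star+1$. Then $F(\widehat p)\le\tau$ in the first case, and $F(\widehat p)\ge\tau+1$ in the second. Pruning computes the rational number $\exp(-F(\widehat p))$ exactly. Evaluating its logarithm to within $1/4$ decides Max-Cut, so $P=NP$. $\square$

## 5. Discussion

The approximation proof is short because Lemma 4 holds one pattern at a time. Both the pinned leaves and the modified probabilities are chosen without reference to an ancestral reconstruction. There is then no reconstruction to sample in the analysis or to search for in the algorithm.

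The reduction also applies to ancestral likelihood on a fixed tree with $p_e\in[0,1/2]$. Replacing the sum in $Z_p$ by a maximum can only increase the loss, and the lower bound in Lemma 7 uses one labeling per site. Both bounds of that lemma therefore hold for the normalized ancestral loss.

The scheme remains doubly exponential in $1/\varepsilon$, and we do not know whether a singly exponential dependence is possible. We have not treated the compressed inputs, larger alphabets, or topology-search problems also considered in [1].

## AI-use disclosure

The proofs and text of this paper were produced by Claude, an AI system.
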